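\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[toc,page]{appendix}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}
\title{Order-Optimal Obstacle Spacing for Safe Finite-Time Guidance of a Turn-Limited Ship in Slower and Faster Constant-Velocity Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how closely obstacles may be spaced if a ship with constant speed $v$ and minimum turning radius $\rho$ is to be guaranteed safe, finite-time arrival in a circle of fixed radius about any waypoint. The obstacles are unlimited in number, have constant velocities of magnitude at most $v_o$, stay at least $D$ apart, and must be cleared by a distance $C_s$. They start outside a warning distance and are observed exactly inside it. For each fixed ratio $v_o/v$ and large $\rho/C_s$, we prove that the critical spacing is of order (i) $\rho^{1/3}C_s^{2/3}$ if $v_o\le v$, and (ii) $\rho^{2/5}C_s^{3/5}$ if $v_o>v$. By comparison, the finite-time guidance scheme of Singh et al.\ treats obstacles separately only at spacings of order $\rho$ or more. Our lower bounds hold for every guidance law, even one that knows all the traffic in advance. The exponent $2/5$ is forced by two sparse crossing streams in which the ship cannot turn through either of two opposite headings. We also determine, up to constant factors, the least warning distance when $v_o\ne v$, and the amount of speed variation that lowers $2/5$ to $1/3$.
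\end{abstract}

\section{Introduction}
An autonomous vessel in a harbor approach or a fishing ground has to deal with many small obstacles at once. It may be unable to stop, and its turning radius may be much larger than the clearance it has to keep. Every safety certificate for such a vessel restricts the surrounding traffic, so it is important to know how mild the restriction can be.

Singh et al.\ \cite{singh} combine line-of-sight guidance with a predefined-time heading controller, and pass an obstacle by steering to a virtual waypoint at a corner of its unsafe set. Their analysis rests on the distance $d_{safe}=C_s+vt_p$, where $C_s$ is the required clearance, $v$ the speed of the ship and $t_p$ the settling time of the heading. Obstacles must start farther away than this, and obstacles less than $2d_{safe}$ apart are enclosed in a common rectangle. If $t_p$ allows a reversal of heading, then $d_{safe}\ge\pi\rho$, where $\rho$ is the minimum turning radius. For several moving obstacles, their guarantee requires that the most risky obstacle does not change during a maneuver. The general case is left open.

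Spacing conditions are common in provable collision avoidance. Velocity obstacles \cite{fiorini} and inevitable collision states \cite{fraichard} describe which motions are unsafe, but further hypotheses are needed for a safe motion to exist. Matveev, Hoy and Savkin \cite{matveev} show that a spacing proportional to the obstacle size suffices for a robot that is faster than the obstacles and can turn instantly. For turn-limited vehicles, the guarantees in \cite{sharma,savkin,wiig} deal with one obstacle at a time. Sidestepping a single static obstacle already takes a run of order $\sqrt{\rho C_s}$, which is the square-root law behind the sensing requirements in \cite{falanga,mandaokar}. Karaman and Frazzoli \cite{karaman} prove a phase transition for flight through a random static forest, with explicit bounds when the lateral velocity is bounded and the lateral acceleration is not. Varshney \cite{varshney} extends that setting to flocks. We know of no published matching upper and lower bounds on the worst-case spacing for a turn-limited vehicle in moving traffic.

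This work gives such bounds for constant-velocity obstacles of speed at most $v_o$ that stay at least $D$ apart. They start beyond a warning distance $R$ and are observed exactly within it. Let $D^\star$ be the least spacing at which safe arrival can be guaranteed for some $R$. For fixed $v_o/v$ and large $\rho/C_s$, we prove that
\begin{equation}\label{main}
D^\star\asymp\begin{cases}\rho^{1/3}C_s^{2/3},& v_o\le v,\\[2pt] \rho^{2/5}C_s^{3/5},& v_o>v.\end{cases}
\end{equation}
Both values are far below $\rho$, and also below $\sqrt{\rho C_s}$. The ship can therefore cross traffic in which it passes many obstacles in the time it takes to sidestep one.

The exponents have a short informal explanation. In a run of length $h$, the ship can move sideways by about $h^2/\rho$, but at constant speed it can fall behind by only about $h^3/\rho^2$. Slower obstacles can be avoided sideways. A faster obstacle can match the forward motion of the ship and sweep in from abeam, so that only falling behind helps. A row of obstacles denies a total width of about $hC_s/D$ during the run, and this fills the space $D$ between rows when $h=D^2/C_s$. Equating $h^2/\rho$ or $h^3/\rho^2$ to $D$ at this value of $h$ gives (\ref{main}).

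Several ingredients have earlier sources. Cells of size $h\times h^2/\rho$ appear in the Dubins tours of Savla, Frazzoli and Bullo \cite{savla}. Moving to states that have many free successors is in the spirit of the expansive spaces of Hsu et al.\ \cite{hsu}. That a sparse row acts as a wall at grazing incidence is familiar from channeling in crystals \cite{lindhard}, and sparse sets that block straight lines are studied as dense forests \cite{solomon}.

Section 2 states the problem. Section 3 presents the guidance law. Section 4 gives lower bounds for static obstacles. Section 5 treats slower traffic, faster traffic and small changes of speed. Section 6 collects and discusses the results, and Section 7 concludes. The proofs are in the Appendix.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $\cB_l(q,r)$ for the closed $l$-norm ball with center $q$ and radius $r$, and $\oplus$ for the Minkowski sum. We set $e(\psi)=(\cos\psi,\sin\psi)$. Fractions of a set refer to Lebesgue measure.

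\subsection{Marine Craft Dynamics}
The position $p=(x,y)$ and the heading $\psi$ of the ship satisfy
\begin{equation}\label{ship}
\dot p=v\,e(\psi),\qquad |\dot\psi|\le v/\rho,\qquad p(0)=0,\quad \psi(0)=0,
\end{equation}
where $\psi$ is a Lipschitz function of time.

\begin{remark}
The autopilot in \cite{singh} is $\dot\psi=-a\psi+au$, with $|\psi|\le\pi$ and $|u|\le m$. The input $u=\psi+\dot\psi/a$ realizes every heading rate up to $a(m-\pi)$, and no rate above $a(m+\pi)$ is possible. Our positive results apply to that model with $\rho=v/(a(m-\pi))$, and our negative results with $\rho=v/(a(m+\pi))$. For $m\ge2\pi$ these radii differ by a factor of at most $3$.
\end{remark}

\subsection{Obstacle Dynamics}
A \emph{traffic} is a finite or countable family of obstacles
\[
q_j(t)=q_j(0)+t\nu_j,\qquad \|\nu_j\|\le v_o .
\]
Static obstacles are included. A traffic is \emph{admissible} if it satisfies the next two assumptions.

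\begin{assumption}\label{as1}
$\|q_i(t)-q_j(t)\|\ge D$ for all $i\neq j$ and $t\ge0$.
\end{assumption}
The spacing $D$ takes the place of the clustering distance $2d_{safe}$ of \cite{singh}.

\begin{assumption}\label{as2}
$\|q_j(0)\|>R$ for all $j$. At every time, the ship knows the position and velocity of each obstacle within distance $R$ of it.
\end{assumption}
Like $d_{safe}$ in \cite{singh}, the warning distance $R$ is both the initial clearance and the range at which the ship can react.

\subsection{Control Design Objectives}
Given a waypoint $p_w$ and a radius $\delta$, we require the following.

1) \textbf{Waypoint Reaching}: $p(T_F)\in\cB_2(p_w,\delta)$ at some finite time $T_F$.

2) \textbf{Obstacle Avoidance}: $p(t)\notin\cB_\infty(q_j(t),C_s)$ for all $j$ and all $t\in[0,T_F]$.

\begin{definition}
The pair $(D,R)$ is \emph{navigable} if there are a radius $\delta$ and a guidance law, using only the information in Assumption \ref{as2}, that achieve both objectives for every waypoint and every admissible traffic. The \emph{critical spacing} $D^\star$ is the infimum of all $D$ such that $(D,R)$ is navigable for some $R$.
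\end{definition}
Increasing $D$ or $R$ preserves navigability.

We choose units in which $v=C_s=1$, and write $\kappa=v_o/v$. The constants $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\kappa$. \emph{Throughout, $\rho\ge\rho_0$, where $\rho_0$ is a sufficiently large constant depending only on $\kappa$.} The only property of the unsafe set that we use is that it lies between $\cB_2(q_j,1)$ and $\cB_2(q_j,2)$.

\subsection{Fences}
Our lower bounds share one observation. Let $(\xi,\eta)$ be planar coordinates, possibly time-dependent, in which the distance between two points with equal $\xi$ is the difference of their values of $\eta$. A \emph{fence} is a set of obstacles whose coordinates are constant in time, with a common value $\eta=\eta_0$. It has \emph{gap $d$ on an interval $I$} if every point of $I$ is within $d$ of an obstacle coordinate $\xi_j\in I$. This holds if $I$ has length at least $d$ and each closed subinterval of length $d$ contains some $\xi_j$.

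\begin{lemma}\label{fence}
Suppose that on a piece of the ship's trajectory $\xi$ is strictly monotone with range $I$, that $\eta$ is a $(1/d)$-Lipschitz function of $\xi$, and that $\eta=\eta_0$ at some point. If the fence has gap $d$ on $I$, then on this piece the ship comes within distance $1$ of an obstacle.
\end{lemma}
Indeed, take $\xi_j\in I$ within $d$ of the crossing. When $\xi=\xi_j$, we have $|\eta-\eta_0|\le1$.

\section{Waypoint Reaching}
In this section we replace virtual waypoints by small rectangles, called gates, and give a condition under which the ship can pass safely from each gate to the next.

\subsection{Virtual Gates}
Fix a parameter $0<h\le\rho$ and set
\begin{equation}\label{param}
\alpha=\frac h\rho,\qquad w=\frac{h\alpha}{15},\qquad s=\frac{h\alpha^2}{15},\qquad \lambda=7h-5s .
\end{equation}
A \emph{maneuver} lasts for time $7h$. Its heading, measured from the initial heading, is the piecewise linear function with the values
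\begin{equation}\label{nodes}
0,\ \theta_1,\ 0,\ \theta_2,\ 0,\ -\theta_2,\ 0,\ \phi
\end{equation}
at the times $0,h,\dots,7h$. It obeys (\ref{ship}) when the three angles are at most $\alpha$ in absolute value. The angle $\theta_1$ moves the ship sideways, $\theta_2$ makes it fall behind, and $\phi$ changes its course.

\begin{lemma}\label{man}
Let $|\phi|\le\alpha/10$. For every $\Delta\in[-3s,3s]\times[-3w,3w]$ there is a unique pair $\theta_1\in[-\alpha/2,\alpha/2]$, $\theta_2\in[0,\alpha]$ for which the maneuver has displacement $(\lambda,0)+\Delta$. This pair is continuous in $\Delta$.
\end{lemma}

A \emph{reference route} is a polygon with $c_0=0$, $\psi_0=0$ and
\[
c_{i+1}=c_i+\lambda e(\psi_i),\qquad \psi_{i+1}=\psi_i+\phi_i,\qquad|\phi_i|\le\alpha/10 .
\]
The \emph{gate} $\cA_i$ is the rectangle $[-s,s]\times[-w,w]$ in the frame with origin $c_i$ and first axis $e(\psi_i)$. The ship is to be in $\cA_i$, with heading $\psi_i$, at time $t_i=7hi$.

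For $b\in\cA_i$ and $b'\in\cA_{i+1}$, write $b'-b=(\lambda,0)+\Delta$ in the frame of $\cA_i$. Then
\begin{equation}\label{delta}
|\Delta_1|\le 2s+w|\phi_i|\le3s,\qquad|\Delta_2|\le2w+s|\phi_i|\le3w .
\end{equation}
Hence Lemma \ref{man} joins every point of a gate to every point of the next.

\subsection{Waypoint Reaching Guidance Law}
Call $(b,b')\in\cA_i\times\cA_{i+1}$ \emph{blocked} if the maneuver from $b$ to $b'$, started at time $t_i$, enters an unsafe set. Call $b\in\cA_i$ \emph{good} if $(b,b')$ is blocked for at most one third of the points $b'\in\cA_{i+1}$.

\medskip\noindent\textbf{Guidance law.} At time $t_i$, choose a good point $b'\in\cA_{i+1}$ such that $(p(t_i),b')$ is not blocked, and perform the maneuver to $b'$.
\medskip

For a fixed stage $i$ and a fixed $\Delta$ as in Lemma \ref{man}, the \emph{shadow} is the set of starting points in $\cA_i$ from which this maneuver, started at time $t_i$, enters an unsafe set.

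\begin{theorem}\label{th1}
Consider an admissible traffic with $R\ge14(1+\kappa)h+2$. Suppose that, for every reference route,
\begin{equation}\label{shadow}
\text{each shadow occupies at most $1/90$ of its gate.}
\end{equation}
(i) The guidance law can always be executed with the information in Assumption \ref{as2}, and it keeps the ship safe for all $t\ge0$.

\noindent(ii) For every $p_w$ there is a reference route, independent of the traffic, on which the ship reaches $\cB_2(p_w,\delta)$ with
\[
\delta=\frac{8h^2}{\rho},\qquad T_F\le\frac{7h}{\lambda}\|p_w\|+O(\rho).
\]
\end{theorem}

\begin{remark}
By (\ref{param}), $7h/\lambda\le1+\alpha^2/20$. In all our applications $\alpha\to0$ as $\rho\to\infty$. The relative delay on a long voyage then tends to zero, and $\delta=o(\rho)$.
\end{remark}

\section{Static Obstacle Avoidance}
In this section we give two lower bounds that use finitely many static obstacles. They therefore hold for every $\kappa\ge0$.

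\begin{theorem}\label{th2}
Let $D\ge1$.

\noindent(i) If $D\le\rho^{1/3}/350$, then for every $R$ there is a finite, static, admissible traffic in which no safe trajectory leaves $\cB_2(0,R+\rho)$.

\noindent(ii) If $R<\max\{\sqrt\rho,\ \rho/(15D)\}$, there is a finite, static, admissible traffic in which every trajectory enters an unsafe set by time $\rho$.
\end{theorem}
In both cases a distant waypoint cannot be reached safely, so $(D,R)$ is not navigable. The traffic in (i) is a ring-shaped reef of sinusoidal fences. They bend faster than the ship can turn, so the ship must become tangent to the family, and it then crosses a fence at a grazing angle.

\section{Dynamic Obstacle Avoidance}
In this section we verify (\ref{shadow}) for moving obstacles and show that faster traffic needs a larger spacing. Each positive result uses the law of Section 3, and so has the arrival bounds of Theorem \ref{th1}.

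\subsection{Obstacles No Faster than the Ship}
\begin{theorem}\label{th3}
For each $\kappa\le1$ there is a constant $C$ with the following properties.

\noindent(i) If $\kappa<1$, then $(D,R)$ is navigable whenever $D\ge C\rho^{1/3}$ and $R\ge C(\sqrt\rho+\rho/D)$.

\noindent(ii) If $\kappa=1$, then $(D,R)$ is navigable whenever $D\ge C\rho^{1/3}$ and $R\ge C\rho^{2/3}$.
\end{theorem}
Up to constants, slower traffic with arbitrary headings thus requires the same spacing and warning as the static fields of Theorem \ref{th2}.

\subsection{Obstacles Faster than the Ship}
Let $\kappa>1$ and $\gamma_0=\min\{1,(\kappa-1)/2\}$. For $d\ge1$ put
\begin{equation}\label{eps}
\varepsilon=\frac{\gamma_0^2}{4d},\qquad\gamma=\sqrt{\kappa^2-(1+\varepsilon)^2}\ \ge\ \kappa-1-\varepsilon\ \ge\ \gamma_0 .
\end{equation}
The \emph{crossing streams} are obtained by taking $d=2D$, forming the two moving lattices
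\begin{equation}\label{streams}
(jd,\,kd)+t(1+\varepsilon,\gamma),\qquad(jd,\,kd+D)+t(-1-\varepsilon,\gamma),\qquad j,k\in\Z,
\end{equation}
and deleting the obstacles that start in $\cB_2(0,R)$. Every obstacle has speed exactly $\kappa$. The ordinates of obstacles in different lattices always differ by an odd multiple of $D$, so this traffic is admissible.

\begin{theorem}\label{th4}
Let $\kappa>1$ and $D\geq1$.

\noindent(i) There is a constant $C$ such that $(D,R)$ is navigable whenever
\[
D\ge C\rho^{2/5}\quad\text{and}\quad R\ge C\big(\rho^{2/3}+\rho/\sqrt D\big).
\]
(ii) Suppose that $D\le\frac12(\gamma_0^3\rho/16)^{2/5}$. For all $R$ and $\delta$, and all sufficiently large $L$, no trajectory safely reaches $\cB_2((L,0),\delta)$ in the crossing streams.

\noindent(iii) If $R<\max\{\gamma_0\rho^{2/3}/2,\ \gamma_0^2\rho/(8\sqrt D)\}$, there is a finite admissible traffic of common speed $\kappa$ in which every trajectory enters an unsafe set by time $\rho$.
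\end{theorem}

\begin{example}
Take $\kappa=3$, $\rho=1.6\times10^6$ and $D=50$, so that (ii) applies with $\varepsilon=1/400$. The unsafe squares cover $0.08\%$ of the sea. Once the initially clear disc has drifted out of reach, any heading within $1/40$ radian of $0$ or $\pi$ leads to a collision. A safe ship must then move steadily to one side of the $x$-axis forever, and it misses every sufficiently distant waypoint on that axis.
\end{example}

\begin{remark}
The crossing streams are infinite. Keeping only the obstacles that start within $(1+\kappa)T+2$ of the origin gives a finite traffic that prevents safe arrival up to any prescribed time $T$. The deadline in Theorem \ref{th1} does not depend on the traffic. Our bounds on $D^\star$ therefore also hold if only finite traffic is allowed and such a deadline is required.
\end{remark}

\subsection{Small Perturbations of the Ship's Speed}
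Singh et al.\ remove an exceptional encounter with one obstacle by a small change of the ship's speed. The next result determines how large the change must be to help in faster traffic.

\begin{theorem}\label{th5}
Let $\kappa>1$ and $0<\mu\le1/2$. Suppose the ship may choose its speed $V(t)\in[1-\mu,1]$, with $V(0)=1$ and $|\dot\psi|\le1/\rho$. Then
\[
D^\star\asymp\max\big\{\rho^{1/3},\ \min\{\rho^{2/5},\,1/\mu\}\big\},
\]
with constants independent of $\mu$. The upper bound is attained with $|\dot V|\le1/\rho$. The lower bound holds with no limit on $\dot V$.
\end{theorem}
A relative speed range below $\rho^{-2/5}$ thus leaves the order of $D^\star$ unchanged, while a range of $\rho^{-1/3}$ reduces it to the order for static obstacles.

\section{Result and Discussion}
\subsection{Critical Spacing and Warning Distance}
Theorems \ref{th2}--\ref{th4} give the following statement in the original units.

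\begin{corollary}
Consider the constant-speed ship (\ref{ship}) under Assumptions \ref{as1} and \ref{as2}. Fix $v_o/v$ and let $\rho/C_s$ be sufficiently large. Then (\ref{main}) holds. Moreover, there is a constant $C$ such that, for $D\ge CD^\star$, the infimum $R^\star(D)$ of the navigable warning distances satisfies
\[
R^\star(D)\asymp\begin{cases}\sqrt{\rho C_s}+\rho\,C_s/D,& v_o<v,\\[2pt]\rho^{2/3}C_s^{1/3}+\rho\sqrt{C_s/D},& v_o>v.\end{cases}
\]
\end{corollary}

\subsection{Comparative Analysis}
Table \ref{tab} compares the distances in \cite{singh} with the optimal orders. The warning distances in the last two rows refer to $D=CD^\star$. For $v_o=v$, that entry follows from Theorems \ref{th2}(ii) and \ref{th3}(ii).

\begin{table}[h]
\centering
\caption{Spacing and warning distance, up to constant factors}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
 & Spacing & Warning distance\\ \hline
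Scheme of \cite{singh}, with $vt_p\asymp\rho$ & $\rho$ & at least $\rho$\\ \hline
Optimal, $v_o\le v$ & $\rho^{1/3}C_s^{2/3}$ & $\rho^{2/3}C_s^{1/3}$\\ \hline
Optimal, $v_o>v$ & $\rho^{2/5}C_s^{3/5}$ & $\rho^{4/5}C_s^{1/5}$\\ \hline
\end{tabular}
\end{table}

Our guarantee needs no assumption on which obstacle is most risky. It concerns a different guidance law, however, and does not validate the multi-obstacle algorithm of \cite{singh}. It does not model COLREGs or measurement errors, and Assumption \ref{as1} excludes targets that run into one another.

The constants are large and have not been optimized, so the results should be read as scaling laws. They do not address the regime $\rho\lesssim C_s$ of Example 2 in \cite{singh}. The lower bounds on $R$ use obstacles placed just outside the initially clear disc. They do not bound the sensor range of a ship that is granted a larger initial clearance.

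\section{Conclusion}
For constant-velocity traffic and large $\rho/C_s$, the spacing needed for safe finite-time guidance of a constant-speed ship can be reduced from order $\rho$ to order $\rho^{1/3}C_s^{2/3}$ when no obstacle is faster than the ship, and to order $\rho^{2/5}C_s^{3/5}$ otherwise. For a fixed speed ratio, no guidance law improves either by more than a constant factor. The difference between the exponents is caused by holding the speed constant. We have not determined how $D^\star$ passes from one law to the other as $v_o\downarrow v$, nor the least warning distance when $v_o=v$ and $D\gg D^\star$.

\begin{appendices}
\section{Proofs}
\subsection{Proof of Lemma \ref{man}}
If the heading moves linearly between $0$ and $\theta$ in time $h$, the displacement is $h(1-g(\theta),f(\theta))$, where
\[
f(\theta)=\int_0^1\sin(\theta\tau)\,d\tau,\qquad g(\theta)=\int_0^1(1-\cos(\theta\tau))\,d\tau .
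\]
The function $f$ is odd and $g$ is even. On $[0,1]$ both are continuous and strictly increasing, and Taylor's formula gives
\[
\theta/3\le f(\theta)\le\theta/2,\qquad\theta^2/7\le g(\theta)\le\theta^2/6 .
\]
Adding the seven pieces of (\ref{nodes}), we must solve
\begin{align}
2f(\theta_1)&=\Delta_2/h-f(\phi),\label{e1}\\
4g(\theta_2)&=(5s-\Delta_1)/h-2g(\theta_1)-g(\phi).\label{e2}
\end{align}
The right side of (\ref{e1}) has absolute value at most $\alpha/5+\alpha/20<2f(\alpha/2)$. This determines $\theta_1\in[-\alpha/2,\alpha/2]$. Then $0\le2g(\theta_1)+g(\phi)\le\alpha^2/10$, while $(5s-\Delta_1)/h\in[2\alpha^2/15,8\alpha^2/15]$. So the right side of (\ref{e2}) lies in $[0,8\alpha^2/15]\subset[0,4g(\alpha)]$, which determines $\theta_2$. Continuity follows from that of the inverses of $f$ and $g$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th1}}
(i) Only finitely many obstacles can affect a given stage, so the blocked pairs form a closed set. The change of variables $(b,b')\mapsto(b,\Delta)$ preserves measure. By (\ref{delta}), $\Delta$ lies in a rectangle with nine times the area of a gate. Integrating (\ref{shadow}) over $\Delta$ shows that at most $9/90=1/10$ of $\cA_i\times\cA_{i+1}$ is blocked. By Markov's inequality, the points that are not good occupy at most $3/10$ of each gate.

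The initial point is good, because no obstacle can come within distance $2$ of the ship during the first stage. If $p(t_i)$ is good, the points $b'$ allowed by the law occupy at least $1-1/3-3/10>0$ of $\cA_{i+1}$. The ship reaches such a point safely, and $p(t_{i+1})$ is good. By induction, it is safe for all time.

The choice at time $t_i$ involves only trajectories of the ship over $[t_i,t_i+14h]$. An obstacle farther than $R$ from $p(t_i)$ at time $t_i$ stays farther than $R-14(1+\kappa)h\ge2$ from each of them. Hence the choice depends only on observed obstacles.

(ii) Let $N=\lceil20\pi/\alpha\rceil$, so that $Nh=O(\rho)$. If $\|p_w\|\le2N\lambda$, begin with $5N$ stages having $\phi_i=0$. In either case the route is now at a vertex $c$, with heading $0$ and $\|p_w-c\|>2N\lambda$.

Next take $N$ stages with $\phi_i=\Phi/N$, where $\Phi\in[-2\pi,2\pi]$. The final vertex $c(\Phi)$ is continuous in $\Phi$ and lies within $N\lambda$ of $c$. The bearing of $p_w$ from $c(\Phi)$ therefore has a continuous determination $\chi(\Phi)$ within $\pi/6$ of its bearing from $c$, which we take in $[-\pi,\pi]$. By the intermediate value theorem, $\Phi=\chi(\Phi)$ for some $\Phi$. Use this value, and put $\phi_i=0$ afterwards.

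The route now follows a line through $p_w$, which lies ahead at a distance between $N\lambda$ and $\|p_w\|+6N\lambda$. The ship stays within $w+7h\alpha\le8h\alpha=\delta$ of this line. Since $s<\lambda$, it starts behind $p_w$ and has passed it after at most $\|p_w\|/\lambda+6N+2$ further stages. When it is abeam of $p_w$, it is in $\cB_2(p_w,\delta)$. Each stage lasts $7h$, which gives the bound on $T_F$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th2}}
(i) Set $\Lambda=12D$, $S=288\Lambda^3$ and $F(x)=2S\sin(x/S)$. The hypothesis gives $\rho\ge350^3D^3\ge80S$. Let
\[
H=\{(j\Lambda,\ k\Lambda+F(j\Lambda)):j,k\in\Z\},
\]
and let $H'$ be its reflection in the line $x=y$. Each set is $\Lambda$-separated.

If a point $(k\Lambda+F(j\Lambda),j\Lambda)$ of $H'$ is at distance less than $D$ from a point of $H$, replace it by $(k\Lambda+F(j\Lambda+2D),j\Lambda+2D)$. As $|F'|\le2$, it moves by between $2D$ and $5D$. Its distance from that point of $H$ is then between $D$ and $6D$, so it is at least $6D$ from the rest of $H$. Points of $H'$ remain at least $2D$ apart. The union $U$ of $H$ and the modified $H'$ is therefore $D$-separated.

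We claim that every path of length $20S$ and curvature at most $1/\rho$ comes within distance $1$ of $U$. We use only that each curve $y=k\Lambda+F(x)$ carries points of $U$ whose consecutive abscissae differ by at most $2\Lambda$. The same is true with $x$ and $y$ exchanged, so we may assume that initially $|\sin\psi|\le|\cos\psi|$.

The heading changes by at most $20S/\rho\le1/4<\pi/12$, so $|\cos\psi|\ge1/2$ throughout. The path is a graph $y=Y(x)$ over an interval of length at least $10S$, with $|Y'|\le\sqrt3$ and, almost everywhere, $|Y''|\le8/\rho\le1/(10S)$.

Use the coordinates $\xi=x$ and $\eta=y-F(x)$. Along the path, $\eta'=Y'-2\cos(x/S)$ has a zero $x_0$ in the leftmost part of the interval of length $2\pi S$. There $|\sin(x_0/S)|\ge1/2$, so $|\sin(x/S)|\ge1/4$ on $[x_0,x_0+S/4]$. On this interval $\eta''$ has a fixed sign and
\[
\frac1{4S}\le|\eta''|\le\frac3S\quad\text{almost everywhere.}
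\]
Let $I=[x_0,x_0+48\Lambda^2]$, and note that $2\Lambda\le48\Lambda^2\le S/4$. On $I$, the function $\eta$ changes by at least $(48\Lambda^2)^2/(8S)=\Lambda$, so it takes a value in $\Lambda\Z$. Also $|\eta'|\le144\Lambda^2/S=1/(2\Lambda)$ on $I$. Lemma \ref{fence} with $d=2\Lambda$ proves the claim.

Take as traffic the points $q\in U$ with $R<\|q\|\le R+20S+3$. A path that leaves $\cB_2(0,R+\rho)$ has a piece of length $20S$ in the annulus $R+2\le\|p\|\le R+20S+2$. That piece comes within distance $1$ of a point of $U$, and this point belongs to the traffic.

(ii) Every trajectory has $|\psi(t)|\le t/\rho$, and hence $\|p(t)-(t,0)\|\le t^2/(2\rho)$. A single obstacle at $(\sqrt\rho,0)$ is therefore within distance $1/2$ of the ship at time $\sqrt\rho$. This settles the case $R<\sqrt\rho$.

Now let $R<X:=\rho/(15D)$. Up to time $6X\le\rho$ we have $\cos\psi\ge1/2$, so the path contains a graph $y=Y(x)$ over $[0,3X]$. Since $|d(\sin\psi)/dx|=|\dot\psi|\le1/\rho$, we have $|Y'|\le2x/\rho$ and $|Y|\le x^2/\rho$. Put
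\[
\xi=x,\qquad\eta=y-\frac{9X}{\rho}(x-2X).
\]
Place obstacles on the line $\eta=0$ at the abscissae $X+jD$, $j\in\Z$, that lie in $I=[X,3X]$. This traffic is admissible and has gap $D$ on $I$. Along the path, $\eta(X)\ge0\ge\eta(3X)$ and $|\eta'|\le15X/\rho=1/D$. Lemma \ref{fence} gives a collision. \hfill$\blacksquare$

\subsection{Estimates for Shadows}
Fix a stage and a maneuver, and let $G(t)$, $0\le t\le7h$, be the displacement during the maneuver. We work in the frame of the gate, so that $\cA_i=\cA=[-s,s]\times[-w,w]$. The \emph{relative track} of an obstacle is $z(t)=q(t_i+t)-G(t)$. Its contribution to the shadow lies in $z([0,7h])\oplus Q$, where $Q=[-2,2]^2$. We say that it \emph{touches} a set $E$ if $z(t)\in E\oplus Q$ for some $t$. At each time, the points $z(t)$ of different obstacles are $D$-separated. Also $\|\dot z\|\le1+\kappa$.

\begin{lemma}\label{est}
Let $D\ge1$, and let $E\subset\cA$ be an axis-parallel rectangle with half-sides $s$ and $w'$.

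\noindent(a) If $s,w'\le D$, then $O(1+h/D)$ obstacles touch $E$.

\noindent(b) If $1\le s\le2w'$, then each obstacle shades a fraction $O(1/s)$ of $E$.

\noindent(c) If $\dot z_1\le-k_1<0$ and $|\dot z_2|\le k_2$ throughout, then the obstacle shades a fraction at most $2(1+k_2/k_1)/w$ of $\cA$.
\end{lemma}

\noindent\emph{Proof.} (a) Divide $[0,7h]$ into $\lceil7h/D\rceil$ intervals of length at most $D$. At the start of an interval, all obstacles that touch $E$ during it lie in one disc of radius $O(D)$. Such a disc holds $O(1)$ points of a $D$-separated set.

(b) On each of the seven pieces of the maneuver, the heading is linear and stays in $[0,1]$ or in $[-1,0]$. Both components of $\dot z$ are thus monotone on that piece, and each changes sign at most once. So $[0,7h]$ splits into at most $21$ intervals on which $z_1$ and $z_2$ are both monotone.

On each interval, the part of the track in the rectangle $E\oplus Q$ is connected and has length at most $2(s+2)+2(w'+2)=O(w')$. The Minkowski sum of $Q$ and a curve of length $l$ has area $O(l+1)$. The shaded area is therefore $O(w')$, while $E$ has area $4sw'$.

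(c) Fix an abscissa $b_1$. The times with $|z_1-b_1|\le2$ form an interval of length at most $4/k_1$. The shaded points with this abscissa thus lie in a segment of length at most $4+4k_2/k_1$. Divide by $2w$ and integrate over $b_1$. \hfill$\blacksquare$

\medskip
In the proofs below we first choose a large constant $K$, then $C$, and then $\rho_0$. The constants in $O(\cdot)$ do not depend on $K$. Each time, we show that the shadow fraction is at most $1/90$ for large $K$, whatever the position and orientation of the gate. Theorem \ref{th1} then gives navigability for $R\ge14(1+\kappa)h+2$.

\subsection{Proof of Theorem \ref{th3}}
(i) Let $D\ge K^2\rho^{1/3}$ and $h=K(\sqrt\rho+\rho/D)$. For large $\rho$ we have $\alpha\le1$ and $\cos\alpha\ge(1+\kappa)/2$. Moreover,
\[
s\le w\le\frac{2K^2}{15}\Big(1+\frac\rho{D^2}\Big)\le\frac2{15}\Big(K^2+\frac D{K^4}\Big)\le D .
\]
Every relative track satisfies $\dot z_1\le\kappa-\cos\alpha\le-(1-\kappa)/2$ and $|\dot z_2|\le2$. By Lemma \ref{est}(a) and (c), the shadow fraction is
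\[
O\Big(\frac{1+h/D}{w}\Big)=O\Big(\frac\rho{h^2}+\frac\rho{hD}\Big)=O(1/K).
\]

(ii) Let $h=K\rho^{2/3}$. Then $\alpha\le1$ for large $\rho$, $s=K^3/15\ge1$ and $w=K^2\rho^{1/3}/15$. Assume $D\ge w$. For an obstacle with velocity $\nu$ in the frame of the gate, put
\[
\beta=\alpha+\|\nu-e(0)\|,\qquad\text{so that}\qquad\|\dot z\|\le\beta\le3 .
\]
We first show that it shades a fraction $O(1/(\beta w))$ of $\cA$. If $\beta\le3\alpha$, this follows from Lemma \ref{est}(b), since $s=\alpha w$. If $\beta>3\alpha$, then $\|\nu-e(0)\|\ge2\beta/3$. Since $\|\nu\|\le1$, we have $1-\langle\nu,e(0)\rangle\ge\|\nu-e(0)\|^2/2$. Hence
\[
\dot z_1\le\langle\nu,e(0)\rangle-\cos\alpha\le-\frac{2\beta^2}9+\frac{\beta^2}{18}=-\frac{\beta^2}6 .
\]
Lemma \ref{est}(c) bounds the fraction by $2(1+6/\beta)/w\le18/(\beta w)$.

Now suppose the obstacle touches $\cA$ at some time. Since $w/\beta\le w/\alpha\le7h$, that time lies in a subinterval of $[0,7h]$ of length $w/\beta$. During this subinterval, $z$ stays within distance $w$ of $\cA\oplus Q$. That region has diameter $O(w)$, so it holds $O(1)$ obstacles at any time. Integrating over time gives $\sum_j w/\beta_j=O(h)$, where the sum is over the obstacles that touch $\cA$. The shadow fraction is therefore
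\[
O\Big(\sum_j\frac1{\beta_jw}\Big)=O\Big(\frac h{w^2}\Big)=O(K^{-3}).
\]
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th4}}
(i) Let $D\ge K^2\rho^{2/5}$ and $h=K(\rho^{2/3}+\rho/\sqrt D)$. For large $\rho$ we have $\alpha\le1$ and
\[
1\le\frac{K^3}{15}\le s\le\frac{4K^3}{15}\Big(1+\frac\rho{D^{3/2}}\Big)\le\frac4{15}\Big(K^3+\frac D{K^2}\Big)\le D .
\]
Cut $\cA$ into $n=\lceil w/D\rceil$ equal rectangles with half-sides $s$ and $w'=w/n\le D$. If $n=1$ then $w'=w\ge s$, and otherwise $w'\ge D/2\ge s/2$. By Lemma \ref{est}(a) and (b), the shaded fraction of each rectangle, and hence of $\cA$, is
\[
O\Big(\frac{1+h/D}s\Big)=O\Big(\frac1s+\frac1{D\alpha^2}\Big)=O(K^{-2}).
\]

For (ii) and (iii), take $\varepsilon$ and $\gamma$ from (\ref{eps}) and use the coordinates
\[
\xi=\gamma t-y,\qquad\eta=(1+\varepsilon)t-x .
\]
They are constant for an obstacle with velocity $(1+\varepsilon,\gamma)$. For later use, we allow the ship any speed $V\in[1-\varepsilon/2,1]$ in the next estimate and in (ii). Whenever $|\psi|\le\sqrt\varepsilon$ modulo $2\pi$, we have $0\le1-V\cos\psi\le\varepsilon$ and $|\dot y|\le\sqrt\varepsilon\le\gamma_0/2$. Therefore
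\begin{equation}\label{graze}
\varepsilon\le\dot\eta\le2\varepsilon,\qquad\frac{\gamma_0}2\le\dot\xi\le\kappa+1,\qquad0<\frac{d\eta}{d\xi}\le\frac{4\varepsilon}{\gamma_0}\le\frac1d .
\end{equation}

(ii) Here $d=2D$. Let $T_0=(R+2)/(\kappa-1)$ and $T=\rho\sqrt\varepsilon/2$. At times $t\ge T_0$, each deleted lattice point is at distance at least $(\kappa-1)t-R\ge2$ from the ship. So any point of (\ref{streams}) that then comes within distance $1$ of the ship is an actual obstacle.

Suppose that $|\psi(t)|\le\sqrt\varepsilon/2$ modulo $2\pi$ at some time $t\ge T_0$. Then (\ref{graze}) holds on $[t,t+T]$. On this interval $\eta$ increases by at least
\[
\varepsilon T=\frac{\gamma_0^3\rho}{16\,d^{3/2}}\ge d,
\]
by the hypothesis on $D$. Thus $\eta$ takes a value in $d\Z$, and $\xi$ increases by at least $d^2\ge d$. The first lattice consists of the points with $(\xi,\eta)\in(d\Z)^2$. Lemma \ref{fence} gives a collision by time $t+T$. If instead $\psi(t)$ is within $\sqrt\varepsilon/2$ of $\pi$, the same argument applies to the second lattice, with $\eta=(1+\varepsilon)t+x$.

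Consequently, a trajectory that is safe on $[0,T_F]$ keeps its heading farther than $\sqrt\varepsilon/2$ from $\pi\Z$ on $[T_0,T_F-T]$. By continuity $\sin\psi$ has a fixed sign there, and $|\dot y|\ge V\sin(\sqrt\varepsilon/2)\ge\sqrt\varepsilon/4$. Hence
\[
|y(T_F)|\ge\frac{\sqrt\varepsilon}4(T_F-T-T_0)-T-T_0 .
\]
Arrival in $\cB_2((L,0),\delta)$ requires $T_F\ge L-\delta$ and $|y(T_F)|\le\delta$. This is impossible for large $L$.

(iii) Suppose first that $R<\gamma_0\rho^{2/3}/2$. Let $T=\rho^{2/3}/2$ and take the single obstacle
\[
q(t)=\big(t,\ \sqrt{\kappa^2-1}\,(t-T)\big).
\]
It starts at distance at least $\gamma_0T>R$. On $[0,2T]$, every trajectory satisfies
\[
0\le t-x(t)\le\frac{t^3}{6\rho^2}\le\frac16,\qquad|y(t)|\le\frac{t^2}{2\rho}\le\frac{\rho^{1/3}}2\le\gamma_0T,
\]
where the last inequality holds for large $\rho$. The ordinates of the ship and the obstacle therefore agree at some time in $[0,2T]$. Their distance is then at most $1/6$.

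Now suppose that $R<R_0:=\gamma_0^2\rho/(8\sqrt D)$. If $R_0<D$, then $R_0^{3/2}<\gamma_0^2\rho/8$, so $R_0<\gamma_0\rho^{2/3}/2$ and the first case applies.

Otherwise take $d=D$ and $T=\rho\sqrt\varepsilon\le\rho$, so that $R_0=\gamma_0T/4$. Place obstacles with velocity $(1+\varepsilon,\gamma)$ at $\eta=\varepsilon T$ and at every $\xi\in D\Z\cap[R_0,(\kappa+1)T]$. They start at distance at least $R_0$, so this traffic is admissible.

Every trajectory starts from $\xi=\eta=0$ and satisfies (\ref{graze}) on $[0,T]$. It therefore has $\eta=\varepsilon T$ at some time in $[T/2,T]$. The range of $\xi$ over $[T/2,T]$ lies in $[R_0,(\kappa+1)T]$ and has length at least $R_0\ge D$. Lemma \ref{fence} gives a collision. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th5}}
\emph{Lower bound.} Since $V\ge1/2$, the path has curvature at most $2/\rho$. Theorem \ref{th2}(i) concerns only the path, so $D^\star\ge(\rho/2)^{1/3}/350\ge1$. The proof of Theorem \ref{th4}(ii) remains valid when $\mu\le\varepsilon/2=\gamma_0^2/(16D)$. It gives
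\[
D^\star\ge\min\Big\{\frac12\Big(\frac{\gamma_0^3\rho}{16}\Big)^{2/5},\ \frac{\gamma_0^2}{16\mu}\Big\}
\]
if the right side is at least $1$. Otherwise this inequality follows from $D^\star\ge1$. Together, the two estimates prove the lower bound.

\emph{Upper bound.} If $1/\mu\ge\rho^{2/5}$, use Theorem \ref{th4}(i). Otherwise let $D_0=\max\{\rho^{1/3},1/\mu\}\le\rho^{2/5}$, and use square gates with
\[
h=\frac\rho{D_0},\qquad\alpha=\frac h\rho\le\mu,\qquad s=w=\frac{h\alpha}{15},\qquad\lambda=7h-5s .
\]
In (\ref{nodes}) set $\theta_2=0$. Let the speed fall linearly from $1$ at time $2h$ to $1-\zeta$ at time $4h$, and return linearly to $1$ at time $6h$. This shortens the forward displacement by $2h\zeta$. Equation (\ref{e1}) is unchanged, and (\ref{e2}) becomes
\[
2\zeta=(5s-\Delta_1)/h-2g(\theta_1)-g(\phi).
\]
Now $(5s-\Delta_1)/h\in[2\alpha/15,8\alpha/15]$, and the subtracted terms total at most $\alpha^2/10$. Hence $0\le\zeta\le\alpha\le\mu$ and $|\dot V|\le\zeta/(2h)\le1/\rho$.

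Thus Lemma \ref{man} holds with $\zeta$ in place of $\theta_2$, and (\ref{delta}) still holds. The speed is at most $1$, and both velocity components are monotone on each of the seven pieces. The proofs of Theorem \ref{th1} and Lemma \ref{est} therefore apply unchanged.

Finally, $s=w=\rho/(15D_0^2)$ lies between $\rho^{1/5}/15\ge1$ and $D_0$. For $D\ge KD_0$, Lemma \ref{est}(a) and (b) bound the shadow fraction by
\[
O\Big(\frac{1+h/D}s\Big)=O\Big(\rho^{-1/5}+\frac1K\Big).
\]
This is at most $1/90$ for large $K$ and $\rho$, so $D^\star\le KD_0$. \hfill$\blacksquare$
\end{appendices}

\end{document}
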